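# Timed Inductive Inference Is NP-Complete, Even for Complete Truth Tables

Claude

*Autonomous unpublished manuscript*

#### Abstract

In Blum's timed inductive inference problem IIP, each example consists of a word, an output bit and a deadline. One asks whether a Turing machine with at most $s$ states, over a fixed alphabet, produces every output on time. Wehar solved the problem in polynomial time for any fixed number of examples and left its NP-hardness open. We prove that IIP is NP-complete under deterministic many-one reductions, and that on instances of length $L$ the optimum is NP-hard to approximate within $L^{1-\varepsilon}$.

Our main theorem shows that hardness requires neither missing data nor exact timing. Consider machines with a two-way input tape and one work tape, and let the input be the full truth table, of length $N=2^\ell$, of a function on $\ell$ bits. For every constant $C\geq1$ there is a $\delta>0$ such that, for every $0<\varepsilon<\delta$, it is NP-hard to distinguish functions computable in $\ell$ steps with $N^\varepsilon$ states from functions that need more than $N^\delta$ states even in $C\ell$ steps. For any fixed number of work tapes we prove the same with $C=1$.

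## 1 Introduction

**Definition 1.1.** A *machine* is a deterministic Turing machine with a two-way read-only input tape and $\kappa\geq1$ two-way infinite work tapes over an alphabet $\Gamma$ with $|\Gamma|\geq2$. Both $\kappa$ and $\Gamma$ are fixed. The work tapes start blank. The input is surrounded by blanks, and the input head starts on its first bit. In one step the machine reads the scanned symbols and either halts with an output bit, or changes state, writes, and moves each head by at most one cell.

A machine *matches* the triple $(w,b,t)$ if on input $w$ it halts within $t$ steps with output $b$. An instance of IIP is a number $s$ and a finite set of triples, with the deadlines $t$ in unary. The question is whether one machine with at most $s$ states matches all the triples. The original problem has $\kappa=1$.

Wehar [20], following Blum [6], proved that IIP is in P when the number of triples is fixed. He recorded the belief that the general problem is NP-hard and left this open. Membership in NP is easy, because states that are unused on the given words can be deleted.

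Ko [14] had earlier posed the problem of learning a smallest time-bounded Turing machine, and gave oracles relative to which versions of it are not NP-complete. Hirahara [11] proved that learning a shortest program is NP-hard under *randomized* reductions. His lower bound holds for programs of any running time, and it concerns partial functions. Removing randomness from reductions of this kind can be difficult. For example, deterministic NP-hardness of circuit minimization would imply $\mathrm{EXP}\neq\mathrm{ZPP}$ [16]. For complete truth tables, deterministic NP-hardness is known for measures such as DNF size [2] and communication complexity [12]. We know of no earlier result of this kind for Turing machines.

For DFAs, finding a smallest consistent automaton is NP-hard [8], even approximately [7, 17]. That hardness comes from the missing data. The problem is in P when all words up to a given length are labeled [19], and DFAs can be learned from membership and equivalence queries [3].

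We give three reductions. Throughout, NP-hardness refers to deterministic polynomial-time many-one reductions.

1. For any fixed number of work tapes, IIP is NP-complete and is hard to approximate within $L^{1-\varepsilon}$, where $L$ is the length of the instance (Proposition 2.1). This answers the question of Blum and Wehar.
2. For one work tape, IIP is NP-complete even when the triples list every word of length $\ell$ with the single deadline $C\ell$, for any fixed integer $C\geq1$. It stays hard if the solver may exceed the optimal number of states by any polynomial and the deadline by any constant factor (Theorem 3.1). This is the main result.
3. For any fixed number of work tapes, complete tables are hard, with the same kind of gap in the number of states, when the deadline is $\ell$ (Theorem 4.1).

The first reduction is a short combination of the graph products of Chalermsook, Laekhanukit and Nanongkai [7] with a bottleneck argument in the style of Rabin [18]. The real difficulty is to fill in the unspecified values. The small machine uses a graph coloring that the reduction does not know, so its outputs must not depend on that coloring. We arrange that the coloring only tells the machine *which test is worth running*. The outcome of the test depends on the graph alone, and without a good coloring there is not enough time to run all the tests that might matter.

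Several ingredients of the main proof have earlier sources. Making a function total by finding a certificate and then checking it is the idea behind cheat sheets [1]. Our tests are the terms of an unambiguous DNF with large CNF width, first constructed by Göös [9] and improved in [4]. Huang and Sudakov [13] combined disjoint subcubes with equality tests. Cutting a one-work-tape computation into pieces follows the approach of Maass, Schnitger, Szemerédi and Turán [15], and dividing pieces at random between two parties is familiar from branching programs [5].

Logarithms are binary, $[m]=\{1,\dots,m\}$, and $\beta=\kappa\log|\Gamma|\geq1$.

## 2 Basic Reduction

The *length* of a set of triples is $L=\sum(|w|+1+t)$.

**Proposition 2.1.** *Fix $\kappa$, $\Gamma$ and $0<\varepsilon<1/2$. It is NP-hard to distinguish sets of triples of length $L$ that are matched by a machine with at most $L^\varepsilon$ states from sets for which every matching machine has more than $L^{1-\varepsilon}$ states. In particular, IIP is NP-complete.*

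The exponent is optimal, since any set that can be matched at all can be matched with $L$ states.

*Proof.* All our reductions start from Zuckerman's theorem [21]: for each $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs of chromatic number at most $n^\eta$ from those of chromatic number at least $n^{1-\eta}$. We use it in the following form.

**Claim 2.1.** *Fix $0<\eta\leq1/2$. Given a simple graph $G$ with at least one edge and vertex set $V=\{0,1\}^\lambda$, put $n=2^\lambda$ and $\theta=n^{\eta-1}$. It is NP-hard to distinguish the following cases.*

- *Yes-graph: $G$ has a proper coloring with at most $n^\eta$ colors.*
- *No-graph: there is a nonempty $U\subseteq V$ whose independent subsets all have size at most $\theta|U|$.*

*Proof.* Apply Zuckerman's theorem with $\eta/3$ to obtain a graph on $n_0$ vertices, and add isolated vertices so that $n_0\leq n<2n_0$. The first case is clear.

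In the second case, repeatedly delete from the original graph an independent set of more than $2n_0^{\eta/3}$ vertices, as long as one exists. There are at most $n_0^{1-\eta/3}/2$ deletions. The remaining set $U$ therefore needs at least $n_0^{1-\eta/3}/2$ colors, and so has at least that many vertices. An independent set occupies at most a fraction $4n_0^{2\eta/3-1}$ of $U$, which is at most $\theta$ for large $n$. Small graphs and edgeless graphs can be decided directly. ∎

From now on we assume that $n$ is large relative to all constants. A *field* is a string of $\lambda$ bits, which we also regard as a vertex. Two tuples of vertices *clash* if they are adjacent in some coordinate. In a no-graph we have $|U|\geq1/\theta$, and

$$
|S|\leq\theta^r|U|^r\quad\text{whenever no two tuples of }S\subseteq U^r\text{ clash}, \tag{1}
$$

because every coordinate projection of $S$ is independent.

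The *view of radius $q$* of a configuration consists of the state and the $2q+1$ cells centered on each work head. A machine with $s$ states has at most $s2^{\beta(2q+1)}$ such views. If at most $q$ steps remain and the input head only moves right, then this view and the unread input determine the output.

Now let $r\geq2$ be a constant power of two, and take $\eta=1/r$. Consider the words

$$
x_1\cdots x_r\;j\;u\;v\;a
$$

in which $x_1,\dots,x_r,u,v$ are fields, $j\in[r]$ is written with $\log r$ bits, $a$ is a bit, $uv$ is an edge, and $x_j\in\{u,v\}$. The label is $a$ if $x_j=u$, and $1-a$ if $x_j=v$. The deadline is the common length $\ell$ of these words. The triples can be listed in polynomial time, and $n^{r-1}\leq L\leq n^{r+3}$.

For a yes-graph, a machine can read the word once and ignore its work tapes. Its state holds its position and the colors of the fields $x_i$ completed so far. It also holds the bits read of the current $x_i$, or later of $j\,u\,v$. The color of $x_j$ determines whether $x_j=u$ or $x_j=v$. There are at most $n^{\eta r}=n$ lists of colors, so $O(\ell n^3)\leq n^4$ states suffice.

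For a no-graph, take any matching machine with $s$ states. Changing $a$ changes the label, so the machine must scan the last bit. Hence its input head moves right at every step before the last. Classify the tuples $x\in U^r$ by the view of radius $q=2\lambda+\log r+1$ just after $x$ has been read. Tuples that begin none of our words consist of isolated vertices, and we put them in one extra class.

No class contains a clashing pair $x,x'$. Otherwise, with $u=x_j$ adjacent to $v=x'_j$, the words $x\,j\,u\,v\,0$ and $x'\,j\,u\,v\,0$ would receive the same output. By (1) there are at least $\theta^{-r}=n^{r-1}$ classes. There are $O(sn^{4\beta})$ views, so $s>n^{r-2-4\beta}$.

It remains to choose $r$ so large that $4\leq\varepsilon(r-1)$ and $r-2-4\beta\geq(1-\varepsilon)(r+3)$. ∎

## 3 Construction for Complete Tables

**Theorem 3.1.** *Let $\kappa=1$, and fix $\Gamma$ and an integer $C\geq1$. There is a $\delta>0$ such that, for every $0<\varepsilon<\delta$, the following cases are NP-hard to distinguish, given the truth table of a function $F:\{0,1\}^\ell\to\{0,1\}$ with $N=2^\ell$.*

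- *Some machine with at most $N^\varepsilon$ states computes $F$ within $\ell$ steps.*
- *Every machine that computes $F$ within $C\ell$ steps has more than $N^\delta$ states.*

*Proof.* We first choose a formula and a graph that depend only on $C$ and $\Gamma$. We then define $F$ and treat yes-graphs and no-graphs in turn.

**The formula.** A DNF is *unambiguous* if each assignment satisfies at most one term. By [4, Theorem 1], for arbitrarily large $W$ there is an unambiguous DNF of width at most $W$ whose equivalent CNFs all have width at least $W^2/\mathrm{polylog}(W)$. Fix such a DNF $\Phi$, with no contradictory terms, that has no equivalent CNF of width at most

$$
D=320CW.
$$

Then $\Phi$ has a falsifying assignment such that no $D$ of its values force $\Phi$ to be false. After negating variables, we may assume that this is the all-zero assignment. For a term $T$, let $T^+$ and $T^-$ be the sets of variables that occur positively and negatively in it. Every $T^+$ is nonempty, and

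$$
\text{every set of at most }D\text{ variables is disjoint from }T^+\text{ for some term }T. \tag{2}
$$

By adding unused variables, we may index the variables by $[W]\times[K]$ for some $K$.

**The graph.** A matching between two ordered sets is *increasing* if it preserves order.

**Claim 3.1.** *For all $K,R,B_0$ there are $B\geq B_0$ and a simple bipartite graph $H$, each side of which is a copy of $[B]$, with the following properties. It has no cycle of length at most $R$. Its edges are partitioned into increasing matchings $E_1,\dots,E_K$, each with more than $B/2$ edges.*

*Proof.* We adapt the standard method of raising girth by taking covers. Allow parallel edges for now, and count them as cycles of length two. Start with $K$ copies of the identity matching on $[B_0]$. It suffices to show how to increase a finite girth $g$ while preserving the conditions on the matchings.

Assign distinct powers of two $\sigma(e)$ to the edges, and let $h$ be large. Replace each vertex $a$ by $(a,1),\dots,(a,h)$, and order the new vertices lexicographically. Replace each edge $e=(a,a')$ by the edges joining $(a,i)$ to $(a',i+\sigma(e))$ for $1\leq i\leq h-\sigma(e)$. Each matching is still increasing, and for large $h$ it has more than $Bh/2$ edges.

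The replacements of one edge form a matching. A cycle in the new graph therefore projects to a closed walk that never uses the same edge twice in succession. Such a walk has length at least $g$, and if its length is $g$ then it is a cycle. In that case the new cycle can close only if a signed sum of distinct powers of two vanishes, which is impossible. ∎

Set

$$
p=4^{-D},\qquad \rho=\lceil 2D\beta K/p\rceil .
$$

Take $H$ from Claim 3.1 with $R=2\rho$ and $B>64D\rho W/p$, and put

$$
\delta=\frac{p}{40KDWB}.
$$

None of these choices depends on $\varepsilon$. Given $0<\varepsilon<\delta$, let $r=\lceil1/\varepsilon\rceil$, and take $G$ from Claim 2.1 with $\eta=\varepsilon$. Note that $\theta\leq n^{-1/2}$.

**The function.** An input begins with $W$ *segments*. Each segment consists of $B$ left *blocks* followed by $B$ right blocks. Each block consists of $Kr$ fields, indexed lexicographically by $[K]\times[r]$. Thus there are $m=2WB$ blocks of $b=Kr\lambda$ bits each. They are followed by $4mb$ bits that $F$ ignores, so $\ell=5mb$.

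Place a copy of $H$ on the blocks of each segment. The copy of $E_k$ on segment $j$ belongs to the variable $v=(j,k)$. Each of its edges gives $r$ *links*: the $i$th link joins field $(k,i)$ of the left endpoint to field $(k,i)$ of the right endpoint. No field lies on two links.

On a given input, the links of $v$ determine a left tuple and a right tuple of vertices. The input *realizes* a term $T$ if these two tuples clash for every $v\in T^+$ and are equal for every $v\in T^-$. Define

$$
F(y)=1\iff y\text{ realizes some term of }\Phi .
$$

The table has length $N=n^{5mKr}$ and can be computed from $G$ in polynomial time.

**Claim 3.2.** *If $G$ is a yes-graph, then a machine with at most $N^\varepsilon$ states computes $F$ within $\ell$ steps.*

*Proof.* The machine scans the blocks once and keeps the color of every field in its state. It forms the assignment $z$ in which $z_v=1$ exactly when the two tuples of $v$ have different lists of colors. Since the coloring is proper, $z$ satisfies every term that the input realizes. If $z$ satisfies no term, the machine rejects. Otherwise $z$ satisfies a unique term $T$, and the machine only has to test whether the input realizes $T$.

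It walks back across the segments. At the start of each segment it tests, one at a time, the variables of $T$ that belong to that segment. To test $v$, it does the following.

1. It scans the left blocks and copies the left tuple of $v$ to the work tape.
2. It rewinds the work head.
3. It scans the right blocks and compares the two tuples field by field. Linked fields arrive in the same order because the matching is increasing.
4. It rewinds both heads together.

A test takes at most $5Bb$ steps. The total time is at most $2mb+5WBb+1=4.5mb+1\leq\ell$.

The state holds a step counter that controls the head movements, the list of colors, at most two partly read fields, and a constant amount of other information. The coloring and the adjacency relation are built into the transition function. There are at most $n^{\varepsilon mKr}=N^{\varepsilon/5}$ lists of colors, and $n^2\leq N^{\varepsilon/5}$. Hence $O(\ell N^{2\varepsilon/5})\leq N^\varepsilon$ states suffice. ∎

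For the rest of the proof, let $G$ be a no-graph with its set $U$. Let $M$ be a machine with $s$ states that computes $F$ within $t=C\ell=5Cmb$ steps.

Let $\Lambda$ be the set of links. For $X\in U^\Lambda$, let $y(X)$ be the input that has $X_e$ in both fields of each link $e$ and zeros everywhere else. On this input no variable has clashing tuples. Since every $T^+$ is nonempty, $M$ rejects $y(X)$. We will attach a short record to each of these runs and show that few runs can share a record.

**Records.** Divide the work tape into *zones* of $b$ consecutive cells. There are $b$ possible offsets, and each move of the work head crosses a zone boundary for exactly one of them. For the run on $y(X)$, take the least offset that gives at most $t/b$ crossings.

Cut the run after each crossing and after each step whose number is divisible by $b$. This divides it into at most

$$
Q=2t/b=DB/16
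$$

*phases*. A phase works in a single zone and lasts at most $b$ steps, so it reads at most two input blocks.

For each zone, list its phases in time order and group them into *pieces* of $\rho$ consecutive members of the list. The last piece may be shorter. A piece reads at most $2\rho$ blocks. The *record* of the run consists of:

- the offset;
- for each phase, its length, the state and both head positions at its start, and the set of blocks that it reads;
- for each piece other than the first of its zone, the contents of that zone when the piece begins.

The first two items determine the pieces and the blocks that they read. Each phase has $O(s\ell^3)$ possible descriptions, so for large $n$ these two items take at most $(s\ell^4)^Q$ values. The third item lists the contents of a zone at most $Q/\rho$ times, and $\beta bQ/\rho\leq pBb/(32K)$ by the choice of $\rho$. The number of records is therefore at most

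$$
(s\ell^4)^Q\,2^{pBb/(32K)}. \tag{3}
$$

**Claim 3.3.** *Suppose that $y(X)$ and $y(X')$ have the same record, and mark each piece red or blue. Let $y$ be an input whose ignored bits are zero. Suppose that $y$ agrees with $y(X)$ on every block read by a red piece, and with $y(X')$ on every block read by a blue piece. Then $M$ rejects $y$.*

*Proof.* Call the run on $y(X)$ red and the run on $y(X')$ blue. We show by induction that, during each phase, the run on $y$ copies the run that has the color of that phase.

The state and head positions at the start of the phase are correct, because they are the same in the red and blue runs. The input symbols to be read are correct by hypothesis. It remains to check the contents of the zone.

If this is the first phase in its zone, then the zone is blank in all three runs. Otherwise, consider the preceding phase in that zone. By induction, the run on $y$ left the same contents there as the run with that phase's color, and none of the runs has touched the zone since. If the two phases lie in the same piece, they have the same color, so the contents are correct. If they lie in different pieces, the record shows that the red and blue runs have the same contents in this zone, so the contents are again correct.

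Both runs reject at the end of the last phase. Hence the run on $y$ does too. ∎

Given a marking of the pieces, call an edge between blocks *split* if only red pieces read its left endpoint and only blue pieces read its right endpoint.

**Claim 3.4.** *For the record of any $y(X)$, there are a term $T$ and a marking of the pieces such that every $v\in T^+$ has at least $pB/8$ split edges.*

*Proof.* There are at most $2Q=DB/8$ pairs consisting of a piece and a block that it reads. Call a block *heavy* if more than $D$ pieces read it. There are at most $B/8$ heavy blocks.

Call an edge *covered* if some piece reads both of its endpoints. The blocks read by one piece induce a forest, because there are at most $2\rho$ of them and $H$ has no cycle of length at most $2\rho$. A piece therefore covers no more edges than it reads blocks, and at most $DB/8$ edges are covered in total.

It follows that at most $D$ variables have more than $B/8$ covered edges. By (2), choose $T$ so that $T^+$ contains none of these variables. The edges of a variable form a matching. Hence each $v\in T^+$ has at least $B/2-B/8-B/8=B/4$ edges that are not covered and have no heavy endpoint. Call these edges *free*.

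Mark the pieces independently and uniformly at random. The two endpoints of a free edge are read by disjoint sets of at most $D$ pieces each, so the edge is split with probability at least $p$. Fix $v\in T^+$, let $Z$ count its split free edges, and let $\mu=\mathbb E Z\geq pB/4$.

The event that a given free edge is split depends on at most $2D$ pieces. Each of those pieces reads endpoints of at most $2\rho$ edges of $v$. The event is thus independent of all but at most $4D\rho$ of the events counted by $Z$, which gives $\operatorname{Var}Z\leq4D\rho\mu$. By Chebyshev's inequality,

$$
\Pr[Z<\mu/2]\leq\frac{16D\rho}{\mu}\leq\frac{64D\rho}{pB}<\frac1W .
$$

Since $|T^+|\leq W$, some marking works for all $v\in T^+$ at once. ∎

**Claim 3.5.** *The fraction of $X\in U^\Lambda$ for which $y(X)$ has any one given record is at most $W2^{-pBb/(16K)}$.*

*Proof.* Let $S$ be the set of these $X$, and assume that it is nonempty. Take $T$ and the marking from Claim 3.4. For $v\in T^+$, let $\Lambda_v$ be the set of links on the split edges of $v$. These sets are disjoint, and $|\Lambda_v|\geq prB/8$. Say that $X$ and $X'$ are *$v$-neighbors* if they agree outside $\Lambda_v$ and clash on $\Lambda_v$.

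Repeatedly delete from $S$ an element that, for some $v\in T^+$, has no $v$-neighbor among the remaining elements. Charge the deletion to that $v$. No two elements charged to $v$ are $v$-neighbors, because the later one was still present when the earlier one was deleted. Apply (1) separately for each setting of the coordinates outside $\Lambda_v$. This shows that the fraction of $U^\Lambda$ charged to $v$ is at most

$$
\theta^{|\Lambda_v|}\leq n^{-prB/16}=2^{-pBb/(16K)}.
$$

It therefore suffices to prove that every element of $S$ is deleted.

Suppose that $X$ survives. Starting from $X$, move to a surviving $v$-neighbor once for each $v\in T^+$. Since the sets $\Lambda_v$ are disjoint, we reach an $X'\in S$ that clashes with $X$ on every $\Lambda_v$ and agrees with $X$ outside their union.

Let $y$ have $X_e$ in the left field and $X'_e$ in the right field of each link $e$, with zeros elsewhere. Then $y$ realizes $T$, so $F(y)=1$. However, $y$ differs from $y(X)$ only in right endpoints of split edges, which no red piece reads. It differs from $y(X')$ only in left endpoints of split edges, which no blue piece reads. By Claim 3.3, $M$ rejects $y$. This is a contradiction. ∎

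By Claim 3.5, at least $2^{pBb/(16K)}/W$ records occur. Comparing this with (3), and using $Q=DB/16$ and $b=\ell/(10WB)$, we obtain

$$
\log s\geq\frac{pBb}{32KQ}-O(\log\ell)=\frac{pb}{2KD}-O(\log\ell)=2\delta\ell-O(\log\ell).
$$

Thus $s>N^\delta$ for large $n$. Together with Claim 3.2, this proves the theorem. ∎

The theorem also rules out an analogue of Angluin's algorithm [3] for machines with a work tape.

**Corollary 3.2.** *Let $\kappa=1$, fix an integer $C\geq1$, and assume $\mathrm P\neq\mathrm{NP}$. Suppose that a deterministic learner is given $\ell$, $s$, and membership and equivalence queries to a function $F:\{0,1\}^\ell\to\{0,1\}$ computable within $\ell$ steps with $s$ states. Its hypotheses are machines run for at most $C\ell$ steps. No such learner always finds a correct hypothesis in time polynomial in $s$ and $\ell$.*

*Proof.* Suppose that the learner runs in time $(s\ell)^a$ with $a\geq1$. Apply Theorem 3.1 with $\varepsilon=\delta/(2a)$. Run the learner with $s=\lfloor N^\varepsilon\rfloor$ for that many steps, answering its queries from the table. Accept if it outputs a correct machine with at most $N^\delta$ states. This distinguishes the two cases in time polynomial in $N$. ∎

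## 4 Generalization for More Tapes

**Theorem 4.1.** *Fix $\kappa\geq1$ and $\Gamma$, and put $\delta=1/(12\lceil20\beta\rceil)$. For every $0<\varepsilon<\delta$, the following cases are NP-hard to distinguish, given the truth table of $F:\{0,1\}^\ell\to\{0,1\}$ with $N=2^\ell$.*

- *Some machine with at most $N^\varepsilon$ states computes $F$ within $\ell$ steps.*
- *Every machine that computes $F$ within $\ell$ steps has more than $N^\delta$ states.*

*Proof.* The division into pieces is not available for several work tapes, so we use a different function. The machine will be shown two strings when it has room near its heads for only one. A coloring tells it which one to keep.

Choose an integer $d\geq\max(10/\varepsilon,\,4\beta+4)$, let $r=\lceil20\beta\rceil d$, and take $G$ from Claim 2.1 with $\eta=1/r$. Put $c=\lceil\lambda/\beta\rceil\leq\lambda$ and $q=(r+d)c$. Parse an input as

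$$
z\;\;\pi_1\;\;x\;\;\pi_2\;\;j\;u_0\;u_1\;A_0\;A_1\;\;\pi_3\;\;i\;\;\pi_4\;\;a,
$$

where the parts have the following lengths.

| Part | Length |
|---|---|
| $z$ | $r+d$ fields |
| $x$ | $r$ fields |
| $j,\ u_0,\ u_1,\ i$ | one field each |
| $A_0,\ A_1$ | $d$ fields each |
| $\pi_1,\ \pi_2$ | $r+d+1$ fields each |
| $\pi_3$ | $d+1$ fields |
| $\pi_4$ | $q$ bits |
| $a$ | one bit |

The *pauses* $\pi_1,\dots,\pi_4$ are ignored by $F$. Read $j$ modulo $r$ as the index of a field of $x$. If $u_0u_1$ is an edge and $x_j=u_h$ for some $h\in\{0,1\}$, let $Y=A_h$. Otherwise let $Y=0^{d\lambda}$. Read $i$ modulo $2(r+d)\lambda$ as a bit position in the string $zYx$. The value of $F$ is the exclusive or of that bit with $a$.

For large $n$, every index and every position can be named. Since $\ell\leq(5r+7d+8)\lambda\leq6r\lambda$, we have $n^r\leq N\leq n^{6r}$. The table is computable in polynomial time.

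**Claim 4.1.** *If $G$ is a yes-graph, then a machine with at most $N^\varepsilon$ states computes $F$ within $\ell$ steps.*

*Proof.* The input head always moves right, and the work heads move together. A run of $c$ consecutive positions on all the tapes can hold one field, because $2^{\beta c}\geq n$. To store a field, the machine collects it in its state and writes it during the next $c$ steps.

Number the positions so that the heads start at $-q$. The machine stores $z$ in positions $-q,\dots,-1$. During $\pi_1$ it skips positions $0,\dots,dc-1$. It stores $x$ in positions $dc,\dots,q-1$, remembers the colors of its fields, and returns to position $0$ during $\pi_2$.

It sets $h=0$ if $x_j$ and $u_0$ have the same color, and $h=1$ otherwise. It stores $A_h$ in the skipped positions and is back at position $0$ by the end of $\pi_3$.

After $i$ has been read, $q+1$ steps remain. If the requested bit lies in $z$, the machine walks left to read it. If it lies in $x$, the machine walks right. If it lies in $Y$, the machine walks right and reads both the corresponding bit of $A_h$ and the field $x_j$. When $u_0u_1$ is an edge containing $x_j$, the proper coloring guarantees that $x_j=u_h$, so $Y=A_h$. In every other case $Y$ is zero. Thus the machine can give the correct output in its last step.

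The state holds a step counter, one of at most $n^{\eta r}=n$ lists of colors, the fields $j,u_0,u_1,i$, two buffers with $O(n)$ values each, and a constant number of bits. Hence $O(\ell n^7)\leq n^{10}\leq N^\varepsilon$ states suffice. ∎

**Claim 4.2.** *If $G$ is a no-graph, then every machine that computes $F$ within $\ell$ steps has more than $n^{d/2}$ states.*

*Proof.* Suppose that such a machine has $s\leq n^{d/2}$ states. It must scan $a$, so its input head moves right at every step before the last. Set all pauses to zero.

The *first checkpoint* is the moment just before $j$ is read, and the *second checkpoint* is the moment just before $i$ is read. They are $e=(3d+4)\lambda$ steps apart. After the second checkpoint, $f=\lambda+q+1$ steps remain. Note that $f\geq20d\lambda\geq2e$.

Call a pair $(z,x)\in V^{r+d}\times U^r$ a *seed*. Classify the seeds by the view of radius $e$ at the first checkpoint. There are at most $s2^{\beta(2e+1)}\leq n^{15\beta d}$ classes. Call a class *mixed* if it contains two seeds whose $x$-parts clash. By (1), any other class contains at most a fraction $\theta^r=n^{1-r}$ of all seeds. Since $r\geq20\beta d$, at least half of the seeds lie in mixed classes.

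For each mixed class, fix two of its seeds $(z^0,x^0)$ and $(z^1,x^1)$ and an index $j$ such that $u_0=x^0_j$ and $u_1=x^1_j$ are adjacent. Use these values of $j,u_0,u_1$ with every seed in the class.

The *effect* of a pair $(A_0,A_1)$ consists of the state at the second checkpoint, the displacements of the work heads between the checkpoints, and the new contents of the cells that made up the view at the first checkpoint. The effect is the same for all seeds in the class, because the heads cannot leave those cells in $e$ steps.

Within a mixed class, the effect determines $(A_0,A_1)$. Indeed, the effect and the seed $(z^h,x^h)$ together determine the state, the work tapes and the head positions at the second checkpoint. They therefore determine the output for every $i$. For this seed $Y=A_h$, so these outputs determine $A_h$. This applies to both $h=0$ and $h=1$.

Now map each $(z,x,A_0,A_1)$ whose seed lies in a mixed class to the view of radius $f$ at the second checkpoint, together with the head displacements. This map is injective. The view determines the output for every $i$, so it determines $z$, $x$ and their class. Since $f\geq2e$, the view and the displacements also determine the effect, and hence $(A_0,A_1)$.

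Using $|U|^r\geq n^{r-1}$ and $\beta q\leq(r+d)(\lambda+\beta)$, we conclude that

$$
\tfrac12\,n^{r+d}\,n^{r-1}\,n^{2d}\;\leq\; s\,2^{\beta(2f+1)}(2e+1)^\kappa\;=\;O\!\left(s\,\lambda^\kappa\, n^{2r+2d+2\beta}\right).
$$

Thus $s=\Omega(n^{d-1-2\beta}/\lambda^\kappa)$. Since $d\geq4\beta+4$, this exceeds $n^{d/2}$ for large $n$, a contradiction. ∎

The theorem follows because $n^{d/2}\geq N^{d/(12r)}=N^\delta$. ∎

## 5 Conclusion

IIP is NP-complete, and its hardness does not come only from gaps in the data. This bears on both applications proposed in [20]. If a long string is viewed as a truth table, it is NP-hard to find a nearly smallest one-work-tape machine that retrieves each bit in time linear in the length of its address. If a device is to be modeled by such a machine, the task remains NP-hard after every possible experiment on $\ell$-bit inputs has been performed.

Our results count the states of the machine and its own steps, and the hard instances use words of logarithmic length. They do not establish hardness for circuit minimization or for deadlines that are a large polynomial in the word length.

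There is a reason to expect superlinear deadlines to be difficult. Consider a circuit with a constant number of gates, each computing an arbitrary function with at most $\delta\ell/2$ input bits and output bits. A one-work-tape machine with $2^{\delta\ell/2}\mathrm{poly}(\ell)$ states evaluates it in $O(\ell)$ steps, by collecting the inputs of each gate in its state and writing down the outputs. Suppose that Theorem 3.1 held with a fixed $\delta$ and a deadline $\omega(\ell)$, by a reduction that, like ours, does not shrink its input. Applying that reduction to trivial no-instances would produce, in time $2^{O(\ell)}$, functions that have no such circuits. This would answer a version of Ajtai's question on word circuits [10].

Two questions remain. Does Theorem 3.1 hold for two work tapes and every constant $C$? And what is the best exponent $\delta$ for complete tables? The value obtained in Section 3 is very small, whereas Proposition 2.1 gives the optimal exponent for partial data.

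### References

[1] Scott Aaronson, Shalev Ben-David, and Robin Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

[2] Eric Allender, Lisa Hellerstein, Paul McCabe, Toniann Pitassi, and Michael Saks. Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. *SIAM J. Comput.*, 38(1):63–84, 2008.

[3] Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

[4] Kaspars Balodis, Shalev Ben-David, Mika Göös, Siddhartha Jain, and Robin Kothari. Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*, 2021. arXiv:2102.08348.

[5] Paul Beame, T. S. Jayram, and Michael Saks. Time–space tradeoffs for branching programs. *J. Comput. System Sci.*, 63(4):542–572, 2001.

[6] Manuel Blum. Timed Inductive Inference. Unpublished, 2012. As cited in [20].

[7] Parinya Chalermsook, Bundit Laekhanukit, and Danupon Nanongkai. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. *FOCS*, 2014. arXiv:1408.0828.

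[8] E. Mark Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.

[9] Mika Göös. Lower bounds for clique vs. independent set. *FOCS*, 2015.

[10] Kristoffer Arnsfelt Hansen, Oded Lachish, and Peter Bro Miltersen. Hilbert's thirteenth problem and circuit complexity. *ISAAC*, 2009.

[11] Shuichi Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

[12] Shuichi Hirahara, Rahul Ilango, and Bruno Loff. Communication complexity is NP-hard. Preprint, 2025.

[13] Hao Huang and Benny Sudakov. A counterexample to the Alon–Saks–Seymour conjecture and related problems. *Combinatorica*, 32(2):205–219, 2012.

[14] Ker-I Ko. On the complexity of learning minimum time-bounded Turing machines. *SIAM J. Comput.*, 20(5):962–986, 1991.

[15] Wolfgang Maass, Georg Schnitger, Endre Szemerédi, and György Turán. Two tapes versus one for off-line Turing machines. *Computational Complexity*, 3:392–401, 1993.

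[16] Cody D. Murray and R. Ryan Williams. On the (non) NP-hardness of computing circuit complexity. *Theory of Computing*, 13(4):1–22, 2017.

[17] Leonard Pitt and Manfred K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM*, 40(1):95–142, 1993.

[18] Michael O. Rabin. Real time computation. *Israel J. Math.*, 1:203–211, 1963.

[19] Boris A. Trakhtenbrot and Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

[20] Michael Wehar. Fixed Parameter Inductive Inference. Manuscript, December 2013.

[21] David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3(6):103–128, 2007.
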